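\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\pn}{\partial_{\nu}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\title{Uniform decay for the transmission Euler--Bernoulli plate and wave equation: a sharp geometric condition, and a speed limit for Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A plate is joined along a smooth interface to a membrane that surrounds it. Which of the two must be damped, and where, for the energy to decay uniformly? We allow a Kelvin--Voigt coefficient $a$ in the plate and a continuous viscous coefficient $b$ in the membrane. Suppose that the boundaries have no contact of infinite order with their tangents. If $a$ is Lipschitz and vanishes near the interface ($a=0$ is allowed), we prove that the decay is exponential if and only if $\{b>0\}$ satisfies the geometric control condition in the membrane, the interface acting as a mirror. Nothing else is required of the shape of the plate. The undamped system is exactly controllable from $\{b>0\}$ in every time larger than the geometric control time of the membrane, and in no smaller time. In the opposite direction, if $b=0$ and the dimension $n$ is $2$ or $3$, then for every smooth geometry and every bounded $a$ the energy has no uniform decay rate faster than $t^{-4/n}$ for data in the domain of the generator.
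\end{abstract}

\section{Introduction}

A vibrating structure can lose energy to the surrounding medium, which is modelled by viscous damping, or inside its own material, which is modelled by Kelvin--Voigt damping. When the structure has two parts of different nature, one would like to damp only one of them and let the coupling do the rest.

For a plate joined to a membrane this problem has been studied in several forms. Ammari and Nicaise~\cite{AN} obtained exponential decay with feedbacks on both parts, under geometric conditions that make the interface flat. Guo, Wang and Zhao~\cite{GWZ} treated a model with a single frictional damper by multiplier methods. They found exponential decay when the damper acts on the wave part, and polynomial but not exponential decay when it acts on the plate. Polynomial decay and lack of exponential stability are also known when the whole plate is structurally damped or thermoelastic~\cite{BDHKN,BDGH}. Localized Kelvin--Voigt damping, studied for beams in~\cite{LL}, was considered for the coupled system by Hassine. He proved polynomial decay in one dimension~\cite{Ha2}. In any dimension he proved logarithmic decay when the damping acts on an arbitrary open subset of the plate~\cite{Ha1}.

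The paper~\cite{Ha1} asks whether one component can stabilize the other, whether the decay is uniform, and what its rate is. We characterize uniform decay for the system of that paper, with a viscous term added in the membrane. We also bound the rate that damping of the plate alone can produce.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with smooth boundary $\Gamma$. Let $\Omega_1\Subset\Omega$ be a domain with smooth boundary $S$, such that $\Omega_2=\Omega\setminus\overline\Omega_1$ is connected. On $S$, the unit normal $\nu$ points into $\Omega_2$. We consider, for $t>0$,
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\p_t^2u_1+\Delta(\Delta u_1+a\Delta\p_tu_1)=0&\text{in }\Omega_1,\\
\p_t^2u_2-\Delta u_2+b\,\p_tu_2=0&\text{in }\Omega_2,\\
u_1=u_2,\qquad \pn u_1=0&\text{on }S,\\
\pn(\Delta u_1+a\Delta\p_tu_1)+\pn u_2=0&\text{on }S,\\
u_2=0&\text{on }\Gamma.
\end{array}\right.
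\end{equation}
Throughout, $a\in L^\infty(\Omega_1)$ and $b\in C(\overline\Omega_2)$ are nonnegative. The system of~\cite{Ha1} is the case where $b=0$ and $a$ vanishes near $S$. The energy
\[
E(t)=\frac12\int_{\Omega_1}\big(|\p_tu_1|^2+|\Delta u_1|^2\big)dx+\frac12\int_{\Omega_2}\big(|\p_tu_2|^2+|\nabla u_2|^2\big)dx
\]
satisfies
\begin{equation}\label{diss}
E'(t)=-\int_{\Omega_1}a|\Delta\p_tu_1|^2dx-\int_{\Omega_2}b|\p_tu_2|^2dx .
\end{equation}
The energy space is $\HH=X\times H$, where $H=L^2(\Omega_1)\times L^2(\Omega_2)$ and
\[
X=\{u=(u_1,u_2)\in H^2(\Omega_1)\times H^1(\Omega_2):\ u_1=u_2,\ \pn u_1=0\text{ on }S,\ u_2=0\text{ on }\Gamma\},
\]
with $\|u\|_X^2=\|\Delta u_1\|^2+\|\nabla u_2\|^2$. Solutions are given by $(u,\p_tu)=e^{t\A}U^0$, for a contraction semigroup described in Section~\ref{s2}.

In the first two theorems we make the usual assumption
\begin{equation}\label{contact}
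\p\Omega_2=S\cup\Gamma\ \text{ has no contact of infinite order with its tangent lines.}
\end{equation}
A \emph{ray} is the projection to $\overline\Omega_2$ of a generalized bicharacteristic of the wave operator~\cite{MS}. It has unit speed and is reflected by $S$ as well as by $\Gamma$. Under~\eqref{contact} the generalized bicharacteristic flow is well defined and continuous. Put
\[
T_b=\sup\{T\ge0:\ b(\gamma(t))=0\text{ on }[0,T]\text{ for some ray }\gamma\}\in[0,\infty],
\]
with $T_b=0$ if $b$ does not vanish. The geometric control condition of Bardos, Lebeau and Rauch~\cite{BLR} for the membrane alone is $T_b<\infty$.

Our main results are the following.

\begin{thm}\label{t1}
Assume~\eqref{contact}.
\begin{enumerate}
\item[(i)] Let $a$ be Lipschitz and vanish near $S$; the case $a=0$ is allowed. There are $C,c>0$ such that $E(t)\le Ce^{-ct}E(0)$ for all solutions if and only if $T_b<\infty$.
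\item[(ii)] For every bounded $a$, we have $\|e^{t\A}\|=1$ for $0\le t<T_b$.
\item[(iii)] If $a$ is bounded and vanishes near $S$, and $T_b<\infty$, then for every integer $k\ge1$
\[
E(t)\le C_k(1+t)^{-2k}\|U^0\|^2_{\D(\A^k)}.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{t2}
Assume~\eqref{contact}. If $T>T_b$, there is $C>0$ such that every finite energy solution of the undamped system, that is~\eqref{sys} with both damping terms removed, satisfies
\begin{equation}\label{obs}
E(0)\le C\int_0^T\!\!\int_{\Omega_2}b\,|\p_tu_2|^2\,dx\,dt .
\end{equation}
If $T<T_b$ there is no such constant.
\end{thm}

By duality~\cite{TW}, \eqref{obs} is the exact controllability in time $T$ of plate and membrane together, by a force $\sqrt b\,f$ in the wave equation with $f\in L^2((0,T)\times\Omega_2)$. So attaching the plate costs neither a geometric condition nor any additional time. For example, if $\Omega_1$ is convex, it is enough that $b>0$ on the outer boundary $\Gamma$, although such a plate has whispering gallery modes of its own.

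For $b=0$, Theorem~\ref{t1}(ii) shows that the decay is never uniform. The last theorem bounds the rate for smooth data. It does not need~\eqref{contact}.

\begin{thm}\label{t3}
Let $b=0$ and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Let $n\in\{2,3\}$ and let $a$ be bounded. There is $c>0$ such that for every $t\ge1$ some $U^0\in\D(\A^k)\setminus\{0\}$ satisfies
\[
E(t)\ge c\,t^{-4k/n}\,\|U^0\|^2_{\D(\A^k)} .
\]
\item[(ii)] Let $n\ge2$, and let $a$ be bounded and vanish near $S$. The same holds with $t^{-\alpha}$ in place of $t^{-4k/n}$, for every $\alpha>4k/(n-1)$.
\end{enumerate}
\end{thm}

Thus in the plane no choice of the shapes and of the coefficient $a$ gives better than $t^{-2}$ for data in $\D(\A)$. We do not know whether the rate in (i) is attained, nor whether the rate in Theorem~\ref{t1}(iii) is optimal.

The closest earlier result to Theorem~\ref{t1}(i) is that of~\cite{GWZ}, where the asymmetry between the two components already appears. To our knowledge, neither a necessary and sufficient condition nor the minimal control time was known for $n\ge2$. The negative results of~\cite{GWZ,BDHKN,BDGH} exclude exponential decay, while Theorem~\ref{t3} excludes fast polynomial decay in every smooth geometry.

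\subsection*{The method of analysis}
At time frequency $\mu$ the wavelength is $\mu^{-1}$ in the membrane and $\mu^{-1/2}$ in the plate. The interface is therefore a Dirichlet wall for all rays except those that hit it at a right angle. Such a ray retraces its own path. Hence it meets $\{b>0\}$ within \emph{half} of the control time, and before its next normal reflection. This shows that the interface is observed near the middle of the time interval. The plate is observed from the motion of its edge in an arbitrarily short time, and its energy balance then carries the information to the whole interval. For the plate we use the splitting into two second order equations, as in~\cite{Ha1}. The estimate of tangential derivatives is in the spirit of~\cite{LT,BSW}, and the use of multipliers with a regular Kelvin--Voigt coefficient follows~\cite{LR}. The necessity of the condition comes from Gaussian beams~\cite{Ra}, as for the heat--wave system in~\cite{ZZ}.

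Theorem~\ref{t3} uses no rays. Below frequency $\Lambda$ the membrane has about $\Lambda^n$ modes and the plate only $\Lambda^{n/2}$. We take about $\Lambda^n$ orthonormal data of frequency $\Lambda$ in the membrane, and show that together they lose at most $C\Lambda^{n/2}$ units of energy per unit time. This comes from a sum rule for positive harmonic functions, of the kind behind the Bode--Fano bounds of circuit theory~\cite{Fa}.

Section~\ref{s2} contains the functional setting. Section~\ref{s3} proves one estimate on each side of the interface. We deduce the resolvent estimate in Section~\ref{s4} and the observability estimate in Section~\ref{s5}. All the lower bounds are proved in Section~\ref{s6}.

\section{Existence and uniqueness}\label{s2}

We write $\|\cdot\|$ for $L^2$ norms on domains, $|\cdot|_S$ for the norm of $L^2(S)$, and $\Box=\p_t^2-\Delta$. For $u\in X$, the Poincar\'e inequality bounds $\|u_2\|_{H^1}$, and hence $|u_1|_S$, by $C\|u\|_X$. Regularity for the Neumann problem gives $\|u_1\|_{H^2}\le C(\|\Delta u_1\|+|u_1|_S)$. So $\|\cdot\|_X$ is equivalent to the norm of $H^2(\Omega_1)\times H^1(\Omega_2)$, and $X\subset H\subset X'$ with compact dense embeddings.

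Let $A:X\to X'$ be given by $\langle Au,\varphi\rangle=(u,\varphi)_X$. Put $Ku=\sqrt a\,\Delta u_1$ and $B=K^*K+b:X\to X'$, where $b$ acts on the second component. System~\eqref{sys} is $\p_t^2u+B\p_tu+Au=0$, and
\[
\A(u,v)=(v,-Au-Bv),\qquad \D(\A)=\{(u,v)\in X\times X:\ Au+Bv\in H\}.
\]
The operator $\A$ is dissipative, and $s-\A$ is invertible whenever
\[
P(s)=s^2+sB+A:X\to X'
\]
is invertible. As $P(1)$ is coercive, $\A$ generates a contraction semigroup by the Lumer--Phillips theorem. For $\re s\ge0$, $P(s)$ is a compact perturbation of a coercive operator, so it is invertible as soon as it is injective. We denote by $\A_0$ the skew-adjoint generator obtained for $B=0$.

\begin{lem}\label{reg}
If $(u,v)\in\D(\A)$, then $u_2\in H^2(\Omega_2)$, $z=\Delta u_1+a\Delta v_1\in H^2(\Omega_1)$, and $\pn z=-\pn u_2$ on $S$.
\end{lem}
\begin{proof}
We have $\Delta u_2\in L^2$ and $u_2|_S\in H^{3/2}(S)$. Thus $u_2\in H^2$ and $N=\pn u_2\in H^{1/2}(S)$. Every $\varphi\in H^2(\Omega_1)$ with $\pn\varphi=0$ extends to an element of $X$. Hence, for some $F\in L^2(\Omega_1)$ and all such $\varphi$,
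\[
\int_{\Omega_1}z\,(\Delta-1)\bar\varphi=\int_{\Omega_1}F\bar\varphi+\int_SN\bar\varphi .
\]
The $H^2$ solution of $(\Delta-1)z'=F$, $\pn z'=-N$ satisfies the same identity. As $(\Delta-1)\varphi$ ranges over $L^2$, we get $z=z'$.
\end{proof}

\begin{lem}\label{uc}
If $Au=\mu^2u$ with $\mu>0$, and $u_2$ vanishes on a nonempty open set, then $u=0$.
\end{lem}
\begin{proof}
By analyticity $u_2=0$, so $u_1=\pn u_1=\pn\Delta u_1=0$ on $S$. The function $q=\Delta u_1+\mu u_1$ satisfies $(\Delta-\mu)q=0$ and $\pn q=0$, so $q=0$. Then $u_1$ solves a Helmholtz equation with zero Cauchy data, and it vanishes.
\end{proof}

\section{Estimates near the interface}\label{s3}

We shall use Rellich's identity. For $w\in H^2(\mathcal O)$, $\sigma\in\R$ and a smooth real vector field $m$, with $\nu$ the outer normal of $\mathcal O$,
\begin{multline}\label{rel}
\int_{\p\mathcal O}\Big(2\re(\pn w\;m\cdot\nabla\bar w)+(m\cdot\nu)(\sigma|w|^2-|\nabla w|^2)\Big)
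=2\re\int_{\mathcal O}(\Delta+\sigma)w\;m\cdot\nabla\bar w\\
+\int_{\mathcal O}\Big(2\re(Dm\,\nabla w\cdot\nabla\bar w)+(\operatorname{div}m)(\sigma|w|^2-|\nabla w|^2)\Big).
\end{multline}

\subsection{The side of the plate}

\begin{prop}\label{plate}
Let $a$ be Lipschitz and vanish near $S$. There are $C>0$ and $\mu_0\ge1$ with the following property. If $\mu\ge\mu_0$, $u\in H^2(\Omega_1)$, $\pn u=0$ and $z=(1+i\mu a)\Delta u\in H^2(\Omega_1)$, then
\begin{equation}\label{pl}
\|\Delta u\|+\mu\|u\|\le C\Big(\mu|u|_S+\mu\|\sqrt a\,\Delta u\|+\mu^{-1/2}\big(\|\Delta z-\mu^2u\|+|\pn z|_S\big)\Big).
\end{equation}
If $a$ is only bounded and vanishes near $S$, the same holds with $\mu^{3/2}\|\sqrt a\,\Delta u\|$ as second term on the right.
\end{prop}

\begin{proof}
Put $\kappa=\mu^{1/2}$, $f=\Delta z-\mu^2u$, $N=-\pn z$, $\zeta=i\mu a\Delta u$ and $d=\mu\|\sqrt a\,\Delta u\|$. Note that $\|\zeta\|\le Cd$. The functions $p=z-\mu u$ and $q=z+\mu u$ satisfy
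\begin{equation}\label{pq}
(\Delta+\mu)p=f+\mu\zeta,\qquad(\Delta-\mu)q=f-\mu\zeta,\qquad\pn p=\pn q=-N .
\end{equation}
Let $\|w\|_\mu^2=\|\nabla w\|^2+\mu\|w\|^2$, and set
\[
\mathcal N=\|p\|_\mu+\|q\|_\mu,\qquad \mathcal R=\|f\|+|N|_S+\kappa d+\kappa^3|u|_S .
\]
The left side of~\eqref{pl} is at most $\mathcal N/\kappa$, so we have to prove $\mathcal N\le C\mathcal R$.

Green's formula and the trace inequality $\kappa|w|_S^2\le C\|w\|_\mu^2$ give
\begin{equation}\label{coer}
\|w\|_\mu\le C\big(\kappa^{-1}\|(\Delta\pm\mu)w\|+\kappa^{-1/2}|\pn w|_S\big).
\end{equation}
With the minus sign this holds for all $w\in H^2$. With the plus sign it holds if $\|\nabla w\|^2\ge2\mu\|w\|^2$.

Fix a thin collar of $S$ in $\Omega_1$ on which $a=0$, and identify it with $[0,r_0)\times S$ by normal coordinates $(r,x')$. Let $\chi(r)$ be a cut-off supported in the collar and equal to $1$ near $S$.

\emph{Step 1: the traces.} By~\eqref{pq} and~\eqref{coer}, $\|q\|_\mu\le C\mathcal R$. Hence $\|(\Delta-\mu)(\chi q)\|\le C\mathcal R$, and~\eqref{coer} gives $\|\chi q\|_\mu\le C\kappa^{-1/2}\mathcal R$. Since $p=q-2\mu u$, the trace inequality yields
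\begin{equation}\label{tr1}
\kappa|q|_S+\kappa|p|_S\le C\mathcal R .
\end{equation}

\emph{Step 2: the tangential derivatives.} Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,4]$ and $\psi=1$ on $[5,\infty)$. Let $w$ be $p$ or $q$, and put $W=\chi\,\psi(-\Delta_S/\mu)w$. If the collar is thin enough, $\|\nabla W\|^2\ge2\mu\|W\|^2$. The operators $\psi(-\Delta_S/\mu)$ form a bounded family of pseudodifferential operators of order $0$ on $S$. Therefore, with the sign of~\eqref{pq},
\[
\|(\Delta\pm\mu)W\|\le C(\|f\|+\|w\|_{H^1})\le C(\mathcal R+\mathcal N),\qquad|\pn W|_S\le C\mathcal R .
\]
By~\eqref{coer}, $\|W\|_\mu\le C(\kappa^{-1}\mathcal N+\kappa^{-1/2}\mathcal R)$. We apply~\eqref{rel} to $W$ with $m=\nu$ on $S$, and use~\eqref{tr1}:
\[
|\nabla_SW|_S^2\le C\big(\mathcal R^2+\|W\|_\mu^2+(\mathcal R+\mathcal N)\|W\|_\mu\big)\le C(\mathcal R^2+\kappa^{-1}\mathcal N^2).
\]
Also $|\nabla_S(w-W)|_S\le C\kappa|w|_S$. Altogether, for $w=p$ and $w=q$,
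\begin{equation}\label{tr2}
|\nabla w|_S^2+\mu|w|_S^2\le C(\mathcal R^2+\kappa^{-1}\mathcal N^2).
\end{equation}

\emph{Step 3: the interior.} Let $M=x\cdot\nabla+\frac{n-1}2$. Identity~\eqref{rel} with $m=x$ and Green's formula give
\[
2\re\int_{\Omega_1}(\Delta\pm\mu)w\,\overline{Mw}=-\|\nabla w\|^2\mp\mu\|w\|^2+O\big(|\nabla w|_S^2+\mu|w|_S^2\big).
\]
We subtract the identity for $q$ from the identity for $p$. Using $p+q=2z$, $\|q\|_\mu\le C\mathcal R$ and~\eqref{tr2}, we find
\begin{equation}\label{int}
\mathcal N^2\le C\Big(\mathcal R^2+\mathcal R\mathcal N+\kappa^{-1}\mathcal N^2+\mu\Big|\re\int_{\Omega_1}\zeta\,\overline{Mz}\Big|\Big).
\end{equation}
So far $a$ only had to be bounded. The last term is at most $C\mu d\mathcal N$, which proves the statement for bounded $a$.

Now let $a$ be Lipschitz. Then $\Delta u$ and $\zeta$ belong to $H^1$, the support of $\zeta$ is compact, and $z=\zeta+\Delta u$. We have $\re\int\zeta\,\overline{M\zeta}=-\frac12\|\zeta\|^2$. Moreover
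\[
\nabla\Delta u=\frac{\nabla z-i\mu\,\Delta u\,\nabla a}{1+i\mu a},\qquad\frac{\sqrt a}{|1+i\mu a|}\le\min(\kappa^{-1},\sqrt a).
\]
Thus $\|\sqrt a\,M\Delta u\|\le C(\kappa^{-1}\mathcal N+d)$. The last term in~\eqref{int} is then at most
\[
C\mu d\,(\kappa^{-1}\mathcal N+d)\le C(\mathcal R\mathcal N+\mathcal R^2).
\]
For large $\mu$ we conclude that $\mathcal N\le C\mathcal R$.
\end{proof}

\subsection{The side of the membrane}

Here we assume~\eqref{contact}. We recall two known results. The first is from~\cite{LLT}. If $y$ vanishes near $t=0$, $\Box y=F$ in $(0,T)\times\Omega_2$, and $y=\phi$ on the lateral boundary, then
\begin{align}
\sup_t\big(\|y\|_{H^1}+\|\p_ty\|\big)+\|\pn y\|_{L^2((0,T)\times S)}&\le C\big(\|F\|_{L^1L^2}+\|\phi\|_{H^1}\big),\label{llt1}\\
\sup_t\|y\|&\le C\big(\|F\|_{L^1H^{-1}}+\|\phi\|_{L^2}\big).\label{llt2}
\end{align}

For the second, let $(w^j)$ be bounded in $H^1((0,T)\times\Omega_2)$, with $w^j\to0$ and $\Box w^j\to0$ in $L^2$. Consider a nonzero covector of $(0,T)\times\Omega_2$ or of $(0,T)\times\p\Omega_2$. We call it \emph{regular} if $\Theta w^j\to0$ in $H^1$ for some pseudodifferential operator $\Theta$ of order $0$ that is elliptic there, and tangential in the case of the boundary. The propagation theorem for microlocal defect measures~\cite{Le,BL} (see also~\cite{MS,BLR}) gives the following.

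\begin{quote}
(P) Let $O$ be relatively open in $(0,T)\times\overline\Omega_2$, and let $w^j=0$ at the points of $O$ that lie on the lateral boundary. After extraction of a subsequence, the nonregular points over $O$ form a union of generalized bicharacteristics, maximal in $O$. If there are none, then $w^j\to0$ in $H^1_{\rm loc}(O)$.
\end{quote}

\begin{prop}\label{memb}
Let $T>T_b$. Let $w^j\in H^2((0,T)\times\Omega_2)$ vanish on $\Gamma$, with $\|\nabla w^j(t)\|+\|\p_tw^j(t)\|$ bounded uniformly in $t$ and $j$. Put $g^j=w^j|_S$ and $N^j=\pn w^j|_S$. Suppose that
\[
w^j,\ \Box w^j,\ \sqrt b\,\p_tw^j\to0\ \text{ in }L^2,\qquad g^j\to0\ \text{ in }L^2(0,T;H^1(S)).
\]
Then $N^j$ and $\p_tg^j$ are bounded in $L^2((0,T)\times S)$, and
\begin{align}
\int\!\!\int_S\theta(t)\,(N^j+\p_tg^j)\,\overline{\p_tg^j}&\to0\qquad\text{for }\theta\in C_c^\infty(T_b/2,T),\label{in}\\
\int\!\!\int_S\theta(t)\,(N^j-\p_tg^j)\,\overline{\p_tg^j}&\to0\qquad\text{for }\theta\in C_c^\infty(0,T-T_b/2).\label{out}
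\end{align}
If in addition $\p_tg^j\to0$ in $L^2_{\rm loc}((0,T)\times S)$, then $w^j\to0$ in $H^1_{\rm loc}((0,T)\times\overline\Omega_2)$.
\end{prop}

\begin{proof}
It is enough to prove the limits along a subsequence of any given subsequence, so we extract freely. In a collar of $S$ in $\Omega_2$ we use normal coordinates $(r,x')$, with $\p_r=\pn$ on $S$. The variables dual to $(t,r,x')$ are $(\tau,\xi_r,\xi')$. A bicharacteristic has a \emph{normal reflection} at a point where $r=0$ and $\xi'=0$. Let $\omega=\{b>0\}\subset\overline\Omega_2$.

\emph{Step 1: first bounds.} Multiply $\Box w^j$ by $m\cdot\nabla\bar w^j$, where $m=\nu$ on $S$ and $m=0$ near $\Gamma$. Integration by parts gives
\[
\int_0^T\big(|N^j|_S^2+|\p_tg^j|_S^2-|\nabla_Sg^j|_S^2\big)dt=O(1).
\]
This is the first assertion. Next multiply $\Box w^j$ by $\varphi\bar w^j$, with $\varphi\in C_c^\infty((0,T)\times\omega)$. The boundary term $\int\!\int_S\varphi N^j\bar g^j$ tends to $0$, so $w^j\to0$ in $H^1_{\rm loc}((0,T)\times\omega)$. All points over $(0,T)\times\omega$ are therefore regular.

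\emph{Step 2: regularity propagates along any arc of bicharacteristic without normal reflections.} This is a local statement, and away from $S$ it is (P). Near a time $t_1$ at which the arc touches $S$, take $\chi\in C_c^\infty(0,T)$ equal to $1$ near $t_1$, with support in a short interval $I$. Let $y^j$ vanish in the past and solve $\Box y^j=0$, with $y^j=\chi g^j$ on $S$ and $y^j=0$ on $\Gamma$. By~\eqref{llt1} and~\eqref{llt2}, $y^j$ has bounded energy, $\pn y^j$ is bounded in $L^2$, and $\sup_t\|y^j\|\to0$. For $t\in I$ it is supported in the collar.

Let $Z$ be a vector field on $S$, extended independently of $r$. Then $Zy^j$ has boundary values $\chi Zg^j\to0$ in $L^2$. The operator $[\Delta,Z]$ is the sum of a multiple of $\p_r$ and an operator of order two in $x'$. Hence
\[
\|\Box Zy^j\|_{H^{-1}}\le C(\|\nabla_{x'}y^j\|+\|y^j\|).
\]
We apply~\eqref{llt2} to finitely many fields spanning $TS$. Gronwall's lemma gives $\nabla_{x'}y^j\to0$ in $L^2(I\times\Omega_2)$.

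It follows that all points with $\xi'\ne0$ are regular for $y^j$. This is clear in the interior. At the boundary, let $\Theta$ be tangential with symbol supported in $\{\xi'\ne0\}$. Then $\Theta y^j\to0$ in $L^2_rH^1_{t,x'}$, while $\p_r^2\Theta y^j$ is bounded in $L^2_rH^{-1}_{t,x'}$ by the equation. An integration by parts in $r$, whose boundary term tends to $0$, gives $\p_r\Theta y^j\to0$ in $L^2$.

On our arc $\xi'\neq0$ near $t_1$. There $w^j$ and $w^j-y^j$ have the same regular points, and (P) applies to $w^j-y^j$.

\emph{Step 3: normal rays.} Let $t_0\in(T_b/2,T)$ and $x_0\in S$. Let $\gamma$ be the ray with a normal reflection at $\gamma(0)=x_0$. By uniqueness of the flow, $\gamma(-s)=\gamma(s)$. Every segment of $\gamma$ longer than $T_b$ meets $\omega$, and $\omega$ is open. Hence $\gamma(-s_0)\in\omega$ for some $s_0\in(0,t_0)$.

We can choose $s_0$ so that $\gamma$ has no normal reflection in $[-s_0,0)$. Indeed, suppose that there is one, and let $-s_1$ be the one closest to $0$. Then $\gamma$ is symmetric about $-s_1$ as well, so $\gamma(\R)=\gamma([-s_1,0])$, and we may take $s_0<s_1$.

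By Steps 1 and 2, the bicharacteristics that arrive normally at $(t_0,x_0)$, with either sign of $\tau$, are regular at all times in $[t_0-s_0,t_0)$.

\emph{Step 4: the incoming trace.} The point $\rho=(t_0,x_0,\tau,\xi'=0)$ is hyperbolic. In a conic neighbourhood of $\rho$, for small $r$, we have the usual factorization \cite[Section 23.2]{Ho}
\[
\Delta-\p_t^2=(\p_r-iL_1)(\p_r+iL_2)+L_0 .
\]
The $L_i$ are tangential, $L_0$ has order $0$, and $L_1,L_2$ have principal symbol $\ell=\tau(1-|\xi'|^2/\tau^2)^{1/2}$. The branch $\xi_r=\ell$ consists of the incoming bicharacteristics.

Let $\Theta(r)$ be tangential of order $0$, with principal symbol constant along this branch. We take $\Theta(0)$ elliptic at $\rho$ and supported close to it. Put $V^j=\Theta(\p_r+iL_2)w^j$. The commutator $[\p_r-iL_1,\Theta]$ has order $-1$. Also $\p_rw^j\to0$ locally in $L^2_rH^{-1}_{t,x'}$, because $w^j\to0$ and $\p_r^2w^j$ is bounded in that space. Hence $(\p_r-iL_1)V^j\to0$ in $L^2$. The energy estimate for this first order equation gives, for small $r_1>0$,
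\[
\|V^j|_{r=0}\|_{L^2}\le C\|V^j\|_{L^2(r_1<r<2r_1)}+o(1).
\]
On $\{r_1\le r\le2r_1\}$ the defect measure of $w^j$ is carried by $\xi_r=\pm\ell$. The symbol of $\p_r+iL_2$ vanishes on $\xi_r=-\ell$. By Step 3, the points of the other branch over the support of $\Theta$ are regular, provided the support of $\Theta(0)$ is small enough. So the right side tends to $0$.

The principal symbol of $iL_2-\p_t$ vanishes on $\{\xi'=0\}$, and $g^j\to0$ in $L^2H^1(S)$. We conclude that $\Theta(0)(N^j+\p_tg^j)\to0$ in $L^2$.

Let $\theta\in C_c^\infty(T_b/2,T)$ be real. A finite partition of unity gives an operator $\Theta_0$ of order $0$ on $(0,T)\times S$, with principal symbol $\theta(t)$ on $\{\xi'=0\}$, such that $\Theta_0(N^j+\p_tg^j)\to0$ in $L^2$. The principal symbol of $(\theta-\Theta_0^*)\p_t$ vanishes on $\{\xi'=0\}$, so $(\theta-\Theta_0^*)\p_tg^j\to0$ in $L^2$. This proves~\eqref{in}. Reversing time gives~\eqref{out}.

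\emph{Step 5: the last assertion.} Suppose that $\p_tg^j\to0$ in $L^2_{\rm loc}$. Let $I\Subset(0,T)$ be any open interval longer than $T_b$. Define $y^j$ as in Step 2, now with $\chi=1$ on $I$. By~\eqref{llt1} its energy tends to $0$. Statement (P) applies to $w^j-y^j$ on $I\times\overline\Omega_2$, where every bicharacteristic passes over $\omega$. So all points are regular, and $w^j\to0$ in $H^1_{\rm loc}(I\times\overline\Omega_2)$.
\end{proof}

\section{Resolvent estimate}\label{s4}

We prove the sufficiency in Theorem~\ref{t1}(i), and Theorem~\ref{t1}(iii). Assume that $T_b<\infty$ and that $a$ vanishes near $S$. Put $\beta=0$ if $a$ is Lipschitz and $\beta=1$ otherwise. We shall show that $i\R$ lies in the resolvent set and that
\begin{equation}\label{res}
\|(i\mu-\A)^{-1}\|\le C(1+|\mu|)^\beta,\qquad\mu\in\R .
\end{equation}
For a contraction semigroup on a Hilbert space, \eqref{res} implies exponential stability if $\beta=0$~\cite{Pr}. If $\beta=1$ it implies $\|e^{t\A}\A^{-1}\|=O(1/t)$~\cite{BT}, and so $\|e^{t\A}\A^{-k}\|=O(t^{-k})$.

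The operator $P(0)=A$ is invertible. If $P(i\mu)u=0$ with $\mu\neq0$, the imaginary part of $\langle P(i\mu)u,u\rangle$ gives $Ku=0$ and $bu_2=0$. Then $u=0$ by Lemma~\ref{uc}. Thus $i\R$ is in the resolvent set. By complex conjugation it remains to consider large $\mu>0$.

It is enough to prove that
\begin{equation}\label{res2}
\|u\|_X+\mu\|u\|\le C\mu^\beta\|P(i\mu)u\|\qquad\text{whenever }P(i\mu)u\in H .
\end{equation}
Indeed, let $(i\mu-\A)(u,v)=(f,g)$. Then $u'=v/(i\mu)=u-f/(i\mu)$ solves $P(i\mu)u'=g+i\mu^{-1}Af$. By coercivity, the solution of $(P(i\mu)+2\mu^2)u''=i\mu^{-1}Af$ satisfies $\|u''\|_X+\mu\|u''\|\le C\mu^{-1}\|f\|_X$. So $P(i\mu)(u'-u'')=g+2\mu^2u''$ has norm at most $C\|(f,g)\|_{\HH}$ in $H$, and~\eqref{res2} gives~\eqref{res}.

Suppose that~\eqref{res2} fails. Then there are $\mu_j\to\infty$ and $u^j\in X$ with
\[
\|u^j\|_X+\mu_j\|u^j\|=1,\qquad\mu_j^\beta\|P(i\mu_j)u^j\|\to0 .
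\]
The imaginary part of $\langle P(i\mu_j)u^j,u^j\rangle$ gives
\begin{equation}\label{small}
\mu_j^{1+\beta/2}\big(\|\sqrt a\,\Delta u_1^j\|+\|\sqrt b\,u_2^j\|\big)\to0 .
\end{equation}
The sequence $u_1^j$ is bounded in $H^2$ and tends to $0$ in $L^2$. By interpolation, its trace tends to $0$ in $H^1(S)$. By Lemma~\ref{reg} and~\eqref{small}, the functions $w^j=e^{i\mu_jt}u_2^j$ satisfy the hypotheses of Proposition~\ref{memb} for any $T>T_b$. In particular $|\pn u_2^j|_S$ is bounded.

Subtract~\eqref{out} from~\eqref{in}, with $\theta$ supported in $(T_b/2,T-T_b/2)$. We obtain $\mu_j|u_1^j|_S\to0$. The last assertion of Proposition~\ref{memb} now gives $\|\nabla u_2^j\|+\mu_j\|u_2^j\|\to0$. Proposition~\ref{plate} and~\eqref{small} give $\|\Delta u_1^j\|+\mu_j\|u_1^j\|\to0$. This contradicts the normalization, and~\eqref{res} is proved.

\section{Observability estimate}\label{s5}

We prove~\eqref{obs} for $T>T_b$. The main step is the weaker inequality
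\begin{equation}\label{weak}
\|U^0\|_{\HH}^2\le C\Big(\int_0^T\|\sqrt b\,\p_tu_2\|^2dt+\|\A_0^{-1}U^0\|_{\HH}^2\Big).
\end{equation}
If it fails, there are data in $\D(\A_0)$ of norm $1$ for which the right side tends to $0$. The corresponding solutions $u^j$ tend to $0$ in $H$, uniformly in $t$. By interpolation $g^j=u_1^j|_S\to0$ in $C([0,T];H^1(S))$. So Proposition~\ref{memb} applies to $w^j=u_2^j$. The energy of the plate, $E_1^j=\frac12(\|\p_tu_1^j\|^2+\|\Delta u_1^j\|^2)$, satisfies
\begin{equation}\label{bal}
\frac d{dt}E_1^j=\re\int_SN^j\,\overline{\p_tg^j}.
\end{equation}

\emph{The middle of the interval.} Let $J=(T_b/2,T-T_b/2)$. It contains $T/2$. By~\eqref{in} and~\eqref{out}, $\p_tg^j\to0$ in $L^2_{\rm loc}(J\times S)$. For real $\theta\in C_c^\infty(J)$ put $y^j=\theta u_1^j$. Then
\[
F^j=(\p_t^2+\Delta^2)y^j=2\theta'\p_tu_1^j+\theta''u_1^j\qquad\text{and}\qquad\pn\Delta y^j=-\theta N^j
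\]
are bounded in $L^2$. We take the Fourier transform in $t$ and apply~\eqref{pl}, with $a=0$, at the frequencies $|\mu|\ge R\ge\mu_0$. By Plancherel's theorem,
\[
\|\p_ty^j\|^2_{L^2(\R\times\Omega_1)}\le R^2\|y^j\|^2_{L^2(\R\times\Omega_1)}+C\|\p_t(\theta g^j)\|^2_{L^2(\R\times S)}+C/R .
\]
Letting $j\to\infty$ and then $R\to\infty$, we get $\p_ty^j\to0$ in $L^2$. Multiplying the equation by $\bar y^j$ then gives $\Delta y^j\to0$ in $L^2$. Thus
\begin{equation}\label{mid}
E_1^j\to0\quad\text{in }L^1_{\rm loc}(J).
\end{equation}

\emph{The whole interval.} Let $\eps>0$ be small. Take $\theta\in C_c^\infty(T_b/2,T)$ nonnegative, equal to $1$ on $[T/2,T-\eps]$, and nonincreasing on $[T/2,T)$. By~\eqref{in}, \eqref{bal} and~\eqref{mid},
\[
\int\theta\,|\p_tg^j|_S^2\,dt=\int\theta'E_1^j\,dt+o(1)\le\int_0^{T/2}\theta'E_1^j\,dt+o(1)\to0 .
\]
The same argument with~\eqref{out} and time reversed treats $[\eps,T/2]$. Hence $\p_tg^j\to0$ in $L^2_{\rm loc}((0,T)\times S)$. By Proposition~\ref{memb}, the energy of the membrane tends to $0$ in $L^1_{\rm loc}(0,T)$. Together with~\eqref{mid}, this contradicts conservation of energy. So~\eqref{weak} holds for every $T>T_b$.

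\emph{Removal of the compact term.} We argue as in~\cite{BLR}. For $T'>T_b$, let $\mathcal V_{T'}$ be the space of data for which $\sqrt b\,\p_tu_2=0$ on $(0,T')$. Since $\A_0^{-1}$ is compact, \eqref{weak} shows that $\mathcal V_{T'}$ has finite dimension. It decreases with $T'$, so it equals a fixed space $\mathcal V$ for $T'$ in some open subinterval of $(T_b,T)$. Then $\mathcal V$ is invariant under $e^{t\A_0}$ for small $t>0$. If $\mathcal V\ne0$ it contains an eigenvector of $\A_0$, which Lemma~\ref{uc} excludes. Hence $\mathcal V_T=0$.

If~\eqref{obs} failed, some sequence of data of norm $1$ would have observations tending to $0$. Its weak limit points lie in $\mathcal V_T=0$. So the last term of~\eqref{weak} would tend to $0$ as well, a contradiction.

\section{Lower bounds}\label{s6}

\subsection{Necessity of the geometric condition}

Assume~\eqref{contact}, and let $0<T<T_b$ and $\eps>0$. We claim that there is $w\in C^\infty([0,T]\times\overline\Omega_2)$ with the following properties. It vanishes on $\p\Omega_2$, it has compact support in $\Omega_2$ for $t$ near $0$, $\|\nabla w(0)\|^2+\|\p_tw(0)\|^2=1$, and
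\begin{equation}\label{beam}
\|\Box w\|_{L^1L^2}+\sup_t\|\sqrt b\,\p_tw\|+\|\p_t\pn w\|_{L^1H^{-3/2}(S)}\le\eps .
\end{equation}

Some ray stays in $\{b=0\}$ during $[0,T]$. By continuity of the flow, $\sqrt b<\eps/4$ along all nearby rays. Almost every ray has its endpoints in $\Omega_2$ and only finitely many reflections in $[0,T]$, all transversal \cite[Section 1.3]{SV}. Almost every ray also has no normal reflection, because the billiard map preserves the symplectic measure and $\{\xi'=0\}$ is a null set. Fix a nearby ray with all these properties.

Ralston's construction~\cite{Ra} gives reflected Gaussian beams of unit initial energy,
\[
w=h^{1-n/4}\sum_l\alpha_l(t,x,h)\,e^{i\phi_l(t,x)/h},
\]
supported in a neighbourhood of this ray where $\sqrt b<\eps/4$. Both $\Box w$ and the boundary values of $w$ are $O(h^\infty)$ with all derivatives. We subtract an extension of the boundary values, also $O(h^\infty)$.

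Up to $O(h^\infty)$, the trace $\pn w$ on $\R\times S$ is a finite sum of Gaussian packets $h^{n/4}\tilde\alpha_le^{i\phi_l/h}$, each bounded in $L^2$. No reflection is normal, so $d_{x'}\phi_l\ne0$ on their supports. Integration by parts in $x'$ shows that $\p_t\pn w$, which is $O(h^{-1})$ in $L^2$, is $O(h)$ in $L^2H^{-2}(S)$. By interpolation it is $O(h^{1/2})$ in $L^2H^{-3/2}(S)$. This proves~\eqref{beam} for small $h$.

Let $a$ be any bounded coefficient, and let $u$ solve~\eqref{sys} with the initial data of $(0,w)$. For $\varphi\in X$, the difference $y=u-(0,w)$ satisfies
\[
\langle\p_t^2y+B\p_ty+Ay,\varphi\rangle=-\int_{\Omega_2}(\Box w+b\,\p_tw)\bar\varphi_2+\int_S\pn w\,\bar\varphi_1 .
\]
Take $\varphi=\p_ty$, integrate in time, and integrate the last term by parts in $t$. Since $\|y_1\|_{H^{3/2}(S)}\le C\|y\|_X$, \eqref{beam} gives
\[
\sup_{[0,T]}\|(y,\p_ty)\|_{\HH}\le C\eps,
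\]
with $C$ independent of $\eps$. The energy norm of $w$ at time $T$ is at least $1-\eps$. Hence $\|e^{T\A}\|\ge1-C\eps$. This proves Theorem~\ref{t1}(ii), and with it the necessity in Theorem~\ref{t1}(i).

The same comparison for the undamped system gives a solution with $E(0)=\frac12$ and $\int_0^T\|\sqrt b\,\p_tu_2\|^2dt\le C\eps^2$. The proofs of Theorems~\ref{t1} and~\ref{t2} are complete.

\subsection{Proof of Theorem~\ref{t3}(i)}

Let $b=0$ and $n\in\{2,3\}$. We add an artificial viscous damping on all of $\Omega$, and put
\[
\widetilde P(s)=s^2+s+sK^*K+A,\qquad Y(s)=s\widetilde P(s)^{-1}:X'\to X .
\]
For $\re s\ge0$ we have $\re\big(\bar s\langle\widetilde P(s)u,u\rangle\big)\ge|s|^2(\|u\|^2+\|Ku\|^2)$, and $\widetilde P(0)=A$. So $\widetilde P(s)$ is injective, hence invertible, in the closed right half-plane, and
\begin{equation}\label{pos}
\re\langle f,Y(s)f\rangle\ge\|Y(s)f\|^2+\|KY(s)f\|^2,\qquad f\in X'.
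\end{equation}
In particular $Y(s)$, $KY(s)$ and $KY(s)K^*$ have norm at most $1$ between $L^2$ spaces. We denote the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$.

\begin{lem}\label{sum}
For $\Lambda\ge1$, the operators $KY(i\mu):H\to L^2(\Omega_1)$ satisfy
\[
\int_\R\frac{\Lambda^2}{\Lambda^2+\mu^2}\,\|KY(i\mu)\|_{\HS}^2\,d\mu\le C\Lambda^{n/2}.
\]
\end{lem}

\begin{proof}
Let $\mathcal J:X\to L^2(\Omega_1)\times L^2(S)$ be given by $\mathcal Ju=(u_1,u_1|_S)$. We first show that, uniformly in $\mu$,
\begin{equation}\label{red}
\|KY(i\mu)\|_{\HS}\le C\|KY(i\mu)\mathcal J^*\|_{\HS}.
\end{equation}
Passing to adjoints, it suffices to prove $\|v\|\le C\|\mathcal Jv\|$ for $v=Y(-i\mu)K^*f$ with $f\in L^2(\Omega_1)$. Such a $v$ satisfies $(-\Delta-\mu^2-i\mu)v_2=0$. Let $w\in H^2\cap H_0^1(\Omega_2)$ solve $(-\Delta-\mu^2+i\mu)w=v_2$. Multiplication by $\bar w$ gives $|\mu|\,\|w\|+\|\nabla w\|\le C\|v_2\|$. Then~\eqref{rel} gives $|\pn w|_S\le C\|v_2\|$. By Green's formula, $\|v_2\|^2\le|v_1|_S|\pn w|_S$. So $\|v_2\|\le C|v_1|_S$, and~\eqref{red} follows.

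By~\eqref{pos}, the function $s\mapsto\re\langle f,Y(s)f\rangle$ is nonnegative and harmonic in the right half-plane, and it is continuous up to the boundary. It therefore dominates the Poisson integral of its boundary values. Evaluating at $s=\Lambda$ and using $\widetilde P(\Lambda)\ge A+\Lambda^2$, we get
\[
\int_\R\frac{\Lambda^2}{\Lambda^2+\mu^2}\|KY(i\mu)f\|^2d\mu\le\pi\Lambda^2\langle f,(A+\Lambda^2)^{-1}f\rangle .
\]
We sum over $f=\mathcal J^*e_l$, where $(e_l)$ is an orthonormal basis. The right side becomes $\pi\Lambda^2\|\mathcal J\|_{\HS}^2$, computed for the norm $(\|u\|_X^2+\Lambda^2\|u\|^2)^{1/2}$ on $X$.

The map $\mathcal J$ factors through $u\mapsto u_1$. This is a contraction into $\{u_1\in H^2:\pn u_1=0\}$ with the norm $(\|\Delta u_1\|^2+\Lambda^2\|u_1\|^2)^{1/2}$. By the trace theorem with a parameter, this norm controls $|(\Lambda-\Delta_S)^{3/4}u_1|_S$. Let $\lambda_l$ be the Neumann eigenvalues of $-\Delta$ in $\Omega_1$, and $\sigma_l$ the eigenvalues of $-\Delta_S$. By Weyl's law, and because $n\le3$,
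\[
\|\mathcal J\|_{\HS}^2\le\sum_l\frac1{\lambda_l^2+\Lambda^2}+C\sum_l\frac1{(\sigma_l+\Lambda)^{3/2}}\le C\Lambda^{n/2-2}.
\]
With~\eqref{red}, this proves the lemma.
\end{proof}

\begin{lem}\label{ker}
For $\Lambda\ge1$, the function $(1+s/\Lambda)^{-1}KY(s)$ is the Laplace transform of a kernel $G(t):H\to L^2(\Omega_1)$ with
\[
\int_0^\infty\|G(t)\|_{\HS}\,dt\le C\Lambda^{n/4}.
\]
\end{lem}

\begin{proof}
The operator $Q(s)=K\widetilde P(s)^{-1}:H\to L^2(\Omega_1)$ satisfies
\[
Q'=-(2s+1)\,Q\,\widetilde P^{-1}-(K\widetilde P^{-1}K^*)\,Q .
\]
On $i\R$ the operators $(2s+1)\widetilde P^{-1}$ and $K\widetilde P^{-1}K^*$ are uniformly bounded in $L^2$. This follows from~\eqref{pos} for $|s|\ge1$, and from continuity for $|s|\le1$. By Lemma~\ref{sum}, $Q(i\mu)$ is Hilbert--Schmidt for some $\mu$. The differential equation then shows that it is $C^1$ with Hilbert--Schmidt values, and that $\|Q'\|_{\HS}\le C\|Q\|_{\HS}$ on $i\R$.

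Since $KY=sQ$, Lemma~\ref{sum} shows that $\mu\mapsto(1+i\mu/\Lambda)^{-1}KY(i\mu)$ has norm at most $C\Lambda^{n/4}$ in $H^1(\R;\HS)$. Its inverse Fourier transform $G$ thus satisfies $\int(1+t^2)\|G\|_{\HS}^2dt\le C\Lambda^{n/2}$. The Cauchy--Schwarz inequality gives the stated bound. For each $f\in H$, the function $(1+s/\Lambda)^{-1}KY(s)f$ lies in the Hardy space of the right half-plane. By the Paley--Wiener theorem, $G$ is supported in $t\ge0$ and has the required Laplace transform.
\end{proof}

We now prove the theorem. Fix a closed ball in $\Omega_2$ and a function $\varphi\in C_c^\infty((0,1)^n)$ of norm $1$ in $L^2$. For large $\Lambda$, at least $c\Lambda^n$ of the functions $\Lambda^{n/2}\varphi(\Lambda x-l)$, $l\in\mathbb Z^n$, are supported in this ball. Take them as initial velocities, with zero displacement. We obtain an orthonormal family $(U_l^0)$ in $\HH$. The supports are disjoint, so on its span $\mathcal V$ we have $\|U^0\|_{\D(\A^k)}\le C_k\Lambda^k\|U^0\|_{\HH}$.

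Let $u$ be the solution with data $U^0\in\mathcal V$. There is $t_1>0$, independent of $\Lambda$, such that on $[0,t_1]$ it is a free wave supported in $\Omega_2$. Let $\chi(t)$ be smooth, zero for $t\le t_1/2$ and equal to $1$ for $t\ge t_1$. As $Ku=0$ on $[0,t_1]$, the function $y=\chi u$ satisfies $K\p_ty=K\p_tu$ and
\[
\widetilde P(\p_t)y=f,\qquad f=\p_ty+2\chi'\p_tu+\chi''u .
\]
The semigroup is contractive, so $\|f(t)+\Lambda^{-1}\p_tf(t)\|\le C\|U^0\|_{\HH}$ for all $t$. Taking Laplace transforms, we find
\[
K\p_tu(t)=\int_0^tG(t')\,(f+\Lambda^{-1}\p_tf)(t-t')\,dt' .
\]
By Lemma~\ref{ker}, the linear map $U^0\mapsto K\p_tu(t)$ on $\mathcal V$ has Hilbert--Schmidt norm at most $C\Lambda^{n/4}$, \emph{uniformly in $t$}. Hence, by~\eqref{diss},
\[
\sum_l\big(1-\|e^{t\A}U_l^0\|_{\HH}^2\big)\le Ct\Lambda^{n/2}.
\]
The sum has at least $c\Lambda^n$ terms. Given $t\ge1$, take $\Lambda=C_0t^{2/n}$ with $C_0$ large. Then one of the terms is at most $\frac12$. For the corresponding data,
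\[
E(t)\ge\tfrac14\ge c\,\Lambda^{-2k}\|U_l^0\|^2_{\D(\A^k)}=c'\,t^{-4k/n}\|U_l^0\|^2_{\D(\A^k)} .
\]
This proves Theorem~\ref{t3}(i).

The proof only used that $K$ is bounded on $X$ and depends on $u_1$ alone. It therefore applies equally to viscous or structural damping of the plate.

\subsection{Proof of Theorem~\ref{t3}(ii)}

Choose a smooth domain $\Omega_1'\Subset\Omega_1$ containing the support of $a$, and let $S'=\p\Omega_1'$. Let $0<\eps<\frac12$, let $\Lambda$ be large, and put $\delta=\Lambda^{-(n-1)/2+\eps}$. Let $\mu_0$ be given by Proposition~\ref{plate} for $a=0$.

We regard $A$ as a self-adjoint operator in $H$. Since $\{0\}\times H_0^1(\Omega_2)\subset X$, the min-max principle shows that $A^{1/2}$ has at least $c\Lambda^n$ eigenvalues in $[\mu_0,\Lambda]$. So for some $\mu\in[\mu_0,\Lambda]$, its spectral subspace $V$ for $[\mu,\mu+\delta]$ has dimension at least $c\Lambda^{(n-1)/2+\eps}$.

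We require of $u\in V$ that the four traces $\pn^iu_1|_{S'}$, $0\le i\le3$, be orthogonal to the eigenfunctions of $(-\Delta_{S'})^{1/2}$ with eigenvalue at most $\Lambda^{1/2+\eps/n}$. By Weyl's law these are $o(\dim V)$ linear conditions, so they have a solution with $\|u\|=1$. We have $\|\Delta^{2l}u_1\|\le(2\Lambda)^{2l}$ for all $l$. By interior regularity, $u_1$ is $O(\Lambda^{m/2})$ in $H^m$ near $S'$, for every $m$. The orthogonality conditions then make the four traces $O(\Lambda^{-\infty})$ in every Sobolev norm.

Subtract from $u$ a lifting of these traces that is supported near $S'$ and is $O(\Lambda^{-\infty})$ in $H^4$. Cut the result along $S'$. This gives $u'$ supported in $\overline{\Omega_1'}$ and $u''$ vanishing in $\Omega_1'$, both in the domain of $A$, with
\[
\|u'+u''\|=1+o(1),\qquad\|(A-\mu^2)u'\|+\|(A-\mu^2)u''\|\le C\mu\delta .
\]
Proposition~\ref{plate} with $a=0$ gives $\|u'\|\le C\delta$, so $\|u''\|\ge\frac12$. Let $U$ be $(u'',i\mu u'')$, normalized in $\HH$. As $Ku''=0$, we have $\|(\A-i\mu)U\|\le C\delta$. Therefore $\|e^{t\A}U\|\ge1-Ct\delta$.

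Finally put $U^0=\mu^k(\mu-\A)^{-k}U$. Since $\|\mu(\mu-\A)^{-1}\|\le1$, we have
\[
U^0=(1-i)^{-k}U+O(\delta),\qquad\|U^0\|_{\D(\A^k)}\le C\Lambda^k .
\]
Thus $E(t)\ge c\Lambda^{-2k}\|U^0\|^2_{\D(\A^k)}$ for $t\le c/\delta$. Given $t\ge1$, we take $\Lambda=C_0t^{2/(n-1-2\eps)}$ with $C_0$ large. As $\eps$ is arbitrary, Theorem~\ref{t3}(ii) follows.

\begin{thebibliography}{BDHKN}
\bibitem[AN]{AN} K. Ammari and S. Nicaise. Stabilization of a transmission wave/plate equation. \emph{J. Differential Equations}, 249:707--727, 2010.
\bibitem[BDGH]{BDGH} B. Barraza Mart\'inez, R. Denk, J. Gonz\'alez Ospino and J. Hern\'andez Monz\'on. Stability analysis for a plate-membrane system without geometric condition. arXiv:2512.13087.
\bibitem[BDHKN]{BDHKN} B. Barraza Mart\'inez, R. Denk, J. Hern\'andez Monz\'on, F. Kammerlander and M. Nendel. Regularity and asymptotic behaviour for a damped plate-membrane transmission problem. arXiv:1807.09730.
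\bibitem[BL]{BL} N. Burq and G. Lebeau. Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 34:817--870, 2001.
\bibitem[BLR]{BLR} C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.
\bibitem[BSW]{BSW} D. Baskin, E. A. Spence and J. Wunsch. Sharp high-frequency estimates for the Helmholtz equation and applications to boundary integral equations. \emph{SIAM J. Math. Anal.}, 48:229--267, 2016.
\bibitem[BT]{BT} A. Borichev and Y. Tomilov. Optimal polynomial decay of functions and operator semigroups. \emph{Math. Ann.}, 347:455--478, 2010.
\bibitem[Fa]{Fa} R. M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. \emph{J. Franklin Inst.}, 249:57--83 and 139--154, 1950.
\bibitem[GWZ]{GWZ} Y.-P. Guo, J.-M. Wang and D.-X. Zhao. Stability of transmission wave-plate equations with local indirect damping. \emph{Acta Appl. Math.}, 177, article 10, 2022.
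\bibitem[Ha1]{Ha1} F. Hassine. Asymptotic behavior of the transmission Euler-Bernoulli plate and wave equation with a localized Kelvin-Voigt damping. arXiv:1812.10420.
\bibitem[Ha2]{Ha2} F. Hassine. Energy decay estimates of elastic transmission wave/beam systems with a local Kelvin-Voigt damping. arXiv:1812.05924.
\bibitem[Ho]{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem[Le]{Le} G. Lebeau. \'Equation des ondes amorties. In \emph{Algebraic and Geometric Methods in Mathematical Physics}, pages 73--109. Kluwer, 1996.
\bibitem[LL]{LL} K. Liu and Z. Liu. Exponential decay of energy of the Euler--Bernoulli beam with locally distributed Kelvin--Voigt damping. \emph{SIAM J. Control Optim.}, 36:1086--1098, 1998.
\bibitem[LLT]{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani. Non homogeneous boundary value problems for second order hyperbolic operators. \emph{J. Math. Pures Appl.}, 65:149--192, 1986.
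\bibitem[LR]{LR} K. Liu and B. Rao. Exponential stability for the wave equations with local Kelvin--Voigt damping. \emph{Z. Angew. Math. Phys.}, 57:419--432, 2006.
\bibitem[LT]{LT} I. Lasiecka and R. Triggiani. Uniform stabilization of the wave equation with Dirichlet or Neumann feedback control without geometrical conditions. \emph{Appl. Math. Optim.}, 25:189--224, 1992.
\bibitem[MS]{MS} R. B. Melrose and J. Sj\"ostrand. Singularities of boundary value problems I, II. \emph{Comm. Pure Appl. Math.}, 31:593--617, 1978, and 35:129--168, 1982.
\bibitem[Pr]{Pr} J. Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.}, 284:847--857, 1984.
\bibitem[Ra]{Ra} J. Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, pages 206--248, 1982.
\bibitem[SV]{SV} Yu. Safarov and D. Vassiliev. \emph{The Asymptotic Distribution of Eigenvalues of Partial Differential Operators}. Amer. Math. Soc., 1997.
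\bibitem[TW]{TW} M. Tucsnak and G. Weiss. \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.
\bibitem[ZZ]{ZZ} X. Zhang and E. Zuazua. Long-time behavior of a coupled heat-wave system arising in fluid-structure interaction. \emph{Arch. Ration. Mech. Anal.}, 184:49--120, 2007.
\end{thebibliography}
\end{document}
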